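# A Short Proof of Global Convergence for the Byrd–Schnabel–Shultz Trust Region Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the global convergence theorem of Byrd, Schnabel and Shultz for their trust region method for equality constrained optimization. The theorem says that the constraint values and reduced gradients tend to zero along the whole sequence of iterates. It assumes bounded derivatives and Hessian approximations, uniformly independent constraint gradients, large enough penalty weights, Cauchy decrease in the null space, and a merit function bounded below on the iterates. The proof rests on one observation: the merit function *minus* a small multiple of the squared optimality error never increases. This replaces the usual argument about excursions of the iterates, and it needs no information about the second order correction.

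For exact Hessians, under the original additional conditions, we also reprove the results on second order limit points and local quadratic convergence.

## 1. Introduction.

Byrd, Schnabel and Shultz [1985], hereafter BSS, proposed a trust region method for the problem

$$\underset{x\in R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad c(x)=0. \tag{1.1}$$

Their main result, Theorem 2 of their report, is that the first order optimality error tends to zero, even when the Hessian approximations are singular or indefinite and the iterates are unbounded.

Their proof supposes that infinitely many iterates have a large error and surrounds each with a ball. It bounds the predicted reduction in the ball in three cases, shows that the iterates must leave the ball, and sums the reductions up to the first exit. Paths containing a corrected step are treated separately.

Such excursion arguments go back to Thomas [1975], and they are the standard proofs even without constraints; see Conn, Gould and Toint [2000, Theorem 6.4.6] and Nocedal and Wright [2006, Theorem 4.6]. Manns [2024] reviews the pattern, and the recent general theory of Rieussec and Bastin [2026] relies on it. Curtis, Lubberts and Robinson [2018] avoid it by tying the radius to the gradient norm, which the BSS algorithm does not require.

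Here we leave the algorithm unchanged and remove the excursion argument. Let $\phi_k$ be the merit function at the $k$-th iterate and $\chi_k$ the optimality error, truncated at one. Under the assumptions of Section 3 we show the following.

(1) For some $b>0$, the sequence $\phi_k-b\chi_k^2$ is nonincreasing. This is checked one step at a time.

(2) If $\phi_k$ is bounded below, then both monotone sequences converge, so $\chi_k$ converges. Its limit can only be zero.

No subsequences, exit times or path lengths appear. The proof also gives the estimate $b\chi_k^2\le\phi_k-\lim_j\phi_j$ at every iterate.

Our assumptions are those used by BSS. Two points that their proofs require, an absolute value in the condition on the weights and the validity of the derivative bounds along short trial steps, are made explicit. We show at the end of Section 3 why they are needed.

Several ingredients are borrowed. Lemma 1 and the Taylor estimate in Lemma 3 are from BSS and are reproved here. The lower bound on the radius is classical (Powell [1975]). The idea of proving that a squared gradient norm converges, and only then identifying its limit, appears for stochastic gradient methods in Bottou [1998] and in Bottou, Curtis and Nocedal [2018]. A continuous analogue is the use of the derivative of a power in versions of Barbălat's lemma (Tao [1997], Farkas and Wegner [2016]). What we add is inequality (1), which we have not seen in the trust region literature.

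Section 2 states the algorithm, and Section 3 proves the main theorem. Section 4, which is not needed for that theorem, recovers the second order results by condensing the approach of BSS. Our Theorems 1–4 correspond to theirs.

## 2. Description of the Algorithm.

### Notation

Norms are Euclidean. The functions $f:R^n\to R$ and $c:R^n\to R^m$ are twice continuously differentiable, and $g=\nabla f$. The columns of $A$ are the gradients of the components $c^i$, and the columns of $Z$ are an orthonormal basis of the null space of $A^T$. Where $A$ has full column rank, put

$$\lambda=-(A^TA)^{-1}A^Tg,\qquad v=-A(A^TA)^{-1}c .$$

Then $g+A\lambda=ZZ^Tg$, so $\|g+A\lambda\|=\|Z^Tg\|$. Given fixed weights $\mu^i>0$, the merit function and the optimality error are

$$\phi=f+|c|_\mu,\quad\text{where } |c|_\mu=\sum_i\mu^i|c^i|,\qquad\qquad \chi=\min\{1,\ \|c\|+\|Z^Tg\|\}.$$

A subscript $k$ means evaluation at $x_k$, and we omit it when the iterate is understood. The smallest eigenvalue of a symmetric matrix $H$ is $\nu_1(H)$.

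Fix $\theta\in(0,1]$. Given a symmetric matrix $B$ and a radius $\Delta$, a *trial step* is a vector $d=\alpha v+Zu$ with

$$\min\{1,\theta\Delta/\|v\|\}\le\alpha\le\min\{1,\Delta/\|v\|\},\qquad \|u\|\le\tilde\Delta=(\Delta^2-t^2)^{1/2}.$$

Here $t=\alpha\|v\|$ is the length of the normal component, and $\alpha=1$ if $v=0$. Thus $\|d\|^2=t^2+\|u\|^2\le\Delta^2$ and $A^Td=-\alpha c$. Moreover,

$$\alpha=1\quad\text{or}\quad t\ge\theta\Delta. \tag{2.1}$$

With $h=Z^T(g+\alpha Bv)$ and $H=Z^TBZ$, define

$$\begin{aligned}
pred&=-g^Td-\tfrac12d^TBd+|c|_\mu-|c+A^Td|_\mu,\\
hpred&=-h^Tu-\tfrac12u^THu,\\
\tilde\mu&=-(A^TA)^{-1}A^T(g+\tfrac12\alpha Bv).
\end{aligned}$$

**Lemma 1**

If $\mu^i\ge|\tilde\mu^i|+\rho$ for all $i$, where $\rho>0$, then $pred\ge hpred+\rho\alpha\|c\|$.

**Proof:**

Substitute $d=\alpha v+Zu$, and use $c+A^Td=(1-\alpha)c$ and $v^T(g+\frac12\alpha Bv)=\tilde\mu^Tc$. This gives

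$$pred=hpred+\alpha\sum_i(\mu^i|c^i|-\tilde\mu^ic^i)\ge hpred+\rho\alpha\|c\|.\qquad\square$$

The following conditions on $u$ come from Shultz, Schnabel and Byrd [1985]. Their statements are missing from our copy of BSS, so we give them in the form in which the proofs there use them. The constants $\kappa_1,\kappa_2$ are positive.

**Condition #1.** $hpred\ge\kappa_1\|h\|\min\{\tilde\Delta,\|h\|/\|H\|\}$, where the quotient is $+\infty$ if $H=0$.

**Condition #2.** $hpred\ge-\kappa_2\,\nu_1(H)\tilde\Delta^2$.

**Condition #3.** If $H$ is positive definite and $\|H^{-1}h\|\le\tilde\Delta$, then $u=-H^{-1}h$.

**Algorithm**

Choose $\eta\in(0,1)$, $\zeta\in(0,\theta)$, $0<\tau_1\le\tau_2<1$, $x_0$, and $\Delta_{-1}>0$. For $k=0,1,\dots$:

(1) Stop if $\chi_k=0$. Otherwise choose $B_k$ and any $\Delta\ge\Delta_{k-1}$.

(2) Compute a trial step $d$ satisfying Condition #1.

(3) If $\phi_k-\phi(x_k+d)\ge\eta\,pred$, accept $x_{k+1}=x_k+d$.

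(4) If that test fails and $\|v\|\le\zeta\Delta$, compute the correction $w=-A(A^TA)^{-1}c(x_k+d)$. If $\phi_k-\phi(x_k+d+w)\ge\eta\,pred$, accept $x_{k+1}=x_k+d+w$.

(5) If a point was accepted, set $\Delta_k=\Delta$ and proceed to the next $k$. Otherwise multiply $\Delta$ by a factor in $[\tau_1,\tau_2]$ and return to (2).

**Comments**

BSS write the tests as ratios. This is equivalent, since $pred>0$ by Lemma 2 below. Our only use of the rule for the radius is the following: if every trial at $x_k$ with $\Delta\le\delta$ is accepted, then the inner loop is finite and

$$\Delta_k\ge\min\{\Delta_{k-1},\tau_1\delta\}. \tag{2.2}$$

## 3. First Order Global Convergence.

**Standard Assumptions**

(A1) The iterates lie in an open set $S$ on which $g$, $A$, $(A^TA)^{-1}$, $\nabla^2f$ and all $\nabla^2c^i$ are bounded. The matrices $B_k$ are bounded.

(A2) For some $\rho>0$, every trial step satisfies $\mu^i\ge|\tilde\mu^i|+\rho$ for all $i$.

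(A3) For some $r>0$, the set $S$ contains the segment from $x_k$ to $x_k+d$ whenever $d$ is a trial step with $\|d\|\le r$.

Let $M\ge1$ bound $\|B_k\|$, $\|A_k\|$ and $\|A_k(A_k^TA_k)^{-1}\|$. Then $\|c\|\le M\|v\|$ and $\|v\|\le M\|c\|$ at each iterate, and Lemma 1 gives

$$pred\ge hpred+\rho t/M. \tag{3.1}$$

We first combine the two parts of the step into one estimate.

**Lemma 2**

Under the Standard Assumptions there is $\kappa>0$ such that every trial step satisfies

$$pred\ge\kappa\chi\min\{\chi,\Delta\}.$$

**Proof:**

Let $s=\min\{\chi,\Delta\}$. If $t\ge\theta s/(4M)$, then (3.1), $hpred\ge0$ and $\chi\le1$ give $pred\ge\rho\theta\chi s/(4M^2)$.

Otherwise $\alpha=1$ by (2.1), so $\|c\|\le Mt$. Hence

$$\|h\|\ge\|Z^Tg\|-Mt\ge\chi-2Mt\ge\chi/2,\qquad\tilde\Delta\ge\Delta-t\ge\Delta/2 .$$

Condition #1 now gives $pred\ge hpred\ge\kappa_1\chi s/(4M)$. □

**Lemma 3**

Under the Standard Assumptions there is $\gamma\ge1$ such that every trial step with $\|d\|\le r$ satisfies

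$$|\phi_k-\phi(x_k+d)-pred|\le\gamma\|d\|^2,\qquad\chi_k-\chi(x_k+d)\le\gamma\|d\|.$$

**Proof:**

Put $y=x_k+d$. All the following estimates are uniform by (A1) and (A3). The quantities $f(y)-f-g^Td$, $c(y)-c-A^Td$ and $d^TBd$ are $O(\|d\|^2)$, which proves the first inequality.

Since $Z^TA=0$ and $\lambda(y)$ is bounded,

$$\|Z^Tg\|\le\|g+A\lambda(y)\|\le\|g(y)+A(y)\lambda(y)\|+O(\|d\|)=\|Z(y)^Tg(y)\|+O(\|d\|).$$

Add $\|c\|\le\|c(y)\|+O(\|d\|)$ and truncate at one to obtain the second. □

Now fix the constants

$$a=\min\{r,\ (1-\eta)\kappa/\gamma,\ 1/(2\gamma)\},\qquad b=\eta\kappa a .$$

**Theorem 1**

Under the Standard Assumptions, every trial with $\Delta\le a\chi_k$ is accepted in stage (3). In particular, each inner loop is finite.

**Proof:**

We have $\Delta\le\min\{r,\chi_k\}$. By Lemmas 2 and 3, the actual reduction differs from $pred$ by at most $\gamma\Delta^2\le(1-\eta)\kappa\chi_k\Delta\le(1-\eta)\,pred$. □

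From now on we assume that the algorithm does not stop, so that $\chi_k>0$ for all $k$. The next result is the main theorem.

**Theorem 2**

Under the Standard Assumptions, $\phi_k-b\chi_k^2$ is nonincreasing. If in addition $\{\phi_k\}$ is bounded below, then $c_k\to0$ and $Z_k^Tg_k\to0$.

**Proof:**

By Lemma 2, every accepted step, corrected or not, satisfies

$$\phi_k-\phi_{k+1}\ge\eta\kappa\chi_k\min\{\chi_k,\Delta_k\}. \tag{3.2}$$

If $\Delta_k>a\chi_k$, the right side is at least $b\chi_k^2\ge b(\chi_k^2-\chi_{k+1}^2)$. If $\Delta_k\le a\chi_k$, then $x_{k+1}=x_k+d$ by Theorem 1, and Lemma 3 gives

$$b(\chi_k^2-\chi_{k+1}^2)\le2b\chi_k(\chi_k-\chi_{k+1})\le2b\gamma\chi_k\Delta_k\le\eta\kappa\chi_k\Delta_k\le\phi_k-\phi_{k+1}.$$

This proves the monotonicity.

Now let $\{\phi_k\}$ be bounded below. Since $\chi_k\le1$, both $\phi_k$ and $\phi_k-b\chi_k^2$ are nonincreasing and bounded below. Hence $\chi_k$ converges. If its limit were positive, then $\epsilon=\inf_k\chi_k$ would be positive. Theorem 1 and (2.2) would give $\Delta_k\ge\min\{\Delta_{-1},\tau_1a\epsilon\}$ for all $k$, and (3.2) would force $\phi_k\to-\infty$. So $\chi_k\to0$. □

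When $\{\phi_k\}$ is bounded below, $\phi_k-b\chi_k^2$ decreases to $\lim_j\phi_j$, which is the estimate stated in the introduction. The formula for $w$ was never used, so any correction that passes the test in stage (4) is allowed.

We close the section with the two points made explicit in the assumptions.

*The absolute value in (A2).* It is absent from our copy of BSS, but their Lemma 1 requires it. For $f=2x$, $c=x$, $\mu=1$, $B=0$, $x=-1$ and $d=1$, we have $\tilde\mu=-2<\mu$, yet $pred=-1$.

*Assumption (A3).* Containment of the segment in $S$ is a hypothesis of Lemma 2 of BSS, which they apply to trial steps. The theorem is false if $S$ is only required to contain the iterates.

To see this, minimize $f(x)$ subject to $y=0$ in the $(x,y)$-plane, starting from a feasible point with $B_k=0$. For $k\ge2$ let $x_{k+1}=x_k+1/k$. Let $s_k=1$ if $k$ is a square and $s_k=1/k$ otherwise. Since $x_k+2/k$ lies strictly between $x_{k+2}$ and $x_{k+3}$, there is a smooth $f$ that is affine with slope $-s_k$ near each $x_k$ and satisfies

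$$f(x_{k+1})=f(x_k)-s_k/k,\qquad f(x_k+2/k)>f(x_k).$$

The algorithm may reject radius $2/k$ and accept radius $1/k$ at each $x_k$. Then (A1) and (A2) hold on a union of small discs about the iterates, and $\phi_k$ is bounded below because $\sum s_k/k<\infty$. But $\chi_k=1$ infinitely often.

## 4. Second Order Results.

Let $L(x,\lambda)=f(x)+\lambda^Tc(x)$ and $B(x)=\nabla^2_{xx}L(x,\lambda(x))$. In this section we take $B_k=B(x_k)$. All estimates are uniform on a small ball about a point $x_*$ where $A$ has full rank, and a subscript $*$ means evaluation at $x_*$. One acceptance lemma serves for both theorems.

**Lemma 4**

Let the Standard Assumptions hold with $B_k=B(x_k)$, let $A_*$ have full rank, and let $\sigma>0$. There is $\delta>0$ such that a trial is accepted, in stage (3) or (4), whenever $\|x_k-x_*\|\le\delta$, $\|d\|\le\delta$ and $pred\ge\sigma\|d\|^2$.

**Proof:**

If $\|v\|>\zeta\Delta$, then $t\ge\zeta\|d\|$ by (2.1), so $pred\ge\rho\zeta\|d\|/M$ by (3.1). By Lemma 3, the test in stage (3) is passed when $d$ is small.

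Otherwise $\alpha=1$ and stage (4) is available. Write $x=x_k$. From $c+A^Td=0$ we get $c(x+d)=O(\|d\|^2)$. Therefore $w=O(\|d\|^2)$ and

$$c(x+d+w)=c(x+d)+A^Tw+O(\|d\|\|w\|)=O(\|d\|^3).$$

The function $\ell=L(\cdot,\lambda_k)$ has Hessian $B$ at $x$, and its gradient there, $ZZ^Tg$, is orthogonal to $w$. Hence

$$\begin{aligned}
\phi(x+d+w)&=\ell(x+d+w)+O(\|d\|^3)\\
&=f+\lambda^Tc+(g+A\lambda)^Td+\tfrac12d^TBd+o(\|d\|^2)\\
&=\phi(x)-pred+o(\|d\|^2).
\end{aligned}$$

Since $pred\ge\sigma\|d\|^2$, the test in stage (4) is passed when $d$ is small. □

**Theorem 3**

Let the Standard Assumptions and Condition #2 hold with $B_k=B(x_k)$, and suppose $x_k\to x_*$. Then $c_*=0$, $g_*+A_*\lambda_*=0$, and $Z_*^TB(x_*)Z_*$ is positive semidefinite.

**Proof:**

The matrix $A_*$ has full rank by (A1), and $\phi_k$ converges. Theorem 2 therefore gives the two equations.

If the last claim fails, then by continuity there is $\omega>0$ with $\nu_1(H)\le-\omega$ for all large $k$. Also $t\le\|v_k\|\le1$ for large $k$. With $\sigma=\min\{\kappa_2\omega,\rho/M\}$, Condition #2 and (3.1) give

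$$pred\ge\sigma(\Delta^2-t^2+t)\ge\sigma\Delta^2 .$$

By Lemma 4 and (2.2), the radii $\Delta_k$ are bounded away from zero. Then $\phi_k-\phi_{k+1}\ge\eta\sigma\Delta_k^2$ contradicts the convergence of $\phi_k$. □

**Theorem 4**

Let the Standard Assumptions and Condition #3 hold with $B_k=B(x_k)$. Suppose that $A_*$ has full rank, $c_*=0$, $g_*+A_*\lambda_*=0$, and $Z_*^TB(x_*)Z_*$ is positive definite. Suppose also that the second derivatives of $f$ and $c$ are Lipschitz near $x_*$. Then $x_*$ has a neighborhood such that, if an iterate enters it, $x_k\to x_*$ Q-quadratically.

**Proof:**

Write $e_k=\|x_k-x_*\|$. For small $e_k$ we have $\nu_1(H)\ge\omega$ for a fixed $\omega>0$, and $v$ and $h$ are $O(e_k)$. Condition #3 implies $\|u\|\le\|H^{-1}h\|\le\|h\|/\omega$, so $d$ and $w$ are $O(e_k)$. Condition #1 gives $hpred\ge\kappa_1\omega\min\{1,\omega/M\}\|u\|^2$. Together with (3.1) and $t\ge t^2$, this gives $pred\ge\sigma\|d\|^2$ for a fixed $\sigma>0$. By Lemma 4 the first trial is accepted. So there are $R>0$ and $C\ge1$ such that

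$$e_k\le R\quad\Longrightarrow\quad\Delta_k\ge\Delta_{k-1}\ \text{ and }\ e_{k+1}\le Ce_k. \tag{4.1}$$

Suppose moreover that $\alpha=1$ and $u=-H^{-1}h$. Then $A^Td=-c$ and $Z^T(g+Bd)=0$. So $d$ is the $x$-part of the Newton step from $(x_k,\lambda_k)$ for the system $g+A\lambda=0$, $c=0$. Its Jacobian is Lipschitz near $(x_*,\lambda_*)$ and nonsingular there, and $\lambda_k-\lambda_*=O(e_k)$. The usual Newton estimate gives $x_k+d-x_*=O(e_k^2)$, and hence $w=O(e_k^2)$. After reducing $R$, such steps satisfy, for a constant $C'$,

$$e_{k+1}\le C'e_k^2\le e_k/2. \tag{4.2}$$

It remains to keep the iterates near $x_*$. Since $\tilde\mu=\lambda_*+O(e_k)$, we may reduce $R$ so that one iterate with $e_k\le R$ forces $\mu^i\ge|\lambda_*^i|+\rho/2$, by (A2). For any fixed $N$ and all $y$ near enough to $x_*$, we then have

$$\phi(y)\ge L(y,\lambda_*)+\tfrac12\rho\|c(y)\|\ge L(y,\lambda_*)+N\|c(y)\|^2 .$$

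At $x_*$ the right side has value $\phi_*$, gradient zero, and Hessian $B(x_*)+2NA_*A_*^T$. By Finsler's lemma, a symmetric matrix that is positive definite on the null space of $A_*^T$ becomes positive definite when a large multiple of $A_*A_*^T$ is added. Fix such an $N$. After reducing $R$ again, there is $\sigma'>0$ such that

$$\phi(y)\ge\phi_*+\sigma'\|y-x_*\|^2\qquad\text{for }\|y-x_*\|\le CR .$$

By this inequality, (4.1) and the decrease of $\phi_k$, an iterate in the neighborhood

$$\{x:\ \|x-x_*\|\le R,\ \ \phi(x)<\phi_*+\sigma'R^2\}$$

has its successor there too. Once the sequence enters this set, $\phi_k$ is bounded below, so $v$ and $h$ tend to zero by Theorem 2. The radii no longer decrease. Hence eventually $\alpha=1$ and, by Condition #3, $u=-H^{-1}h$. From then on (4.2) holds at every step. □
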